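\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newcommand{\ltlthree}{LTL$_3$\xspace}
\newcommand{\Next}{\mathop{\bigcirc}}
\newcommand{\Eventually}{\mathop{\lozenge}}
\newcommand{\Always}{\mathop{\square}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\true}{\textup{\texttt{T}}}
\newcommand{\false}{\textup{\texttt{F}}}
\newcommand{\unknown}{\textup{\texttt{?}}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\mk}[1]{\langle #1\rangle}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\EXPTIME}{\textup{\textsf{EXPTIME}}}
\newcommand{\at}[1]{\mathsf{#1}}
\newtheorem{thm}{Theorem}

\title{The Memory Cost of Definitive Answers\\ in Linear-time Temporal Logic}
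\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the three-valued semantics \ltlthree, every LTL formula has a unique minimal monitor. If this monitor has $M$ states, then $\log M$ bits record all that matters about an observed trace. Formula progression, however, can need exponential memory even when $M=2$. We ask when one algorithm, given only a formula of length $n$, can produce the \ltlthree verdicts in space polynomial in $n+\log M$. Our main result is an algorithm that is correct for all formulae and uses space polynomial in $n+k+\log M$ whenever the property is a Boolean combination of $k$ safety properties. The decomposition need not be supplied. In particular, the desired bound holds for all Boolean combinations of safety formulae. For arbitrary formulae that define obligation properties, we show that the bound is attainable if and only if $\PSPACE=\EXPTIME$. For persistence, recurrence and monitorable properties it is unconditionally unattainable. Our algorithm economises on memory only: one step may take time exponential in its space bound.
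\end{abstract}

\section{Introduction}

Linear-time Temporal Logic (LTL) specifies infinite behaviours, of which a runtime monitor sees only finite prefixes. The logic \ltlthree of Bauer et al.~\cite{BLS11} prescribes what the monitor should report: true or false as soon as the prefix settles the formula, and an inconclusive verdict until then. These verdicts are computed by a unique minimal finite-state machine. In the worst case that machine is doubly exponentially large~\cite{KV01}, so some formulae force every monitor to use exponential memory~\cite{RH05}. This worst case does not tell us how much memory is needed for the formula at hand.

Amjad et al.~\cite{AGO24,AGO26} give \ltlthree a compositional semantics by means of \emph{definitive sets} of finite and infinite traces. They show that these sets carry the same information as ordinary linear-time properties, and that formula progression, with a complete simplifier, yields exactly the \ltlthree verdicts. They also note that progressed formulae can become exponentially large. Their isomorphism points to one cause. Progression keeps the entire remaining property, including its infinite traces, although only the finite definitive prefixes ever produce a verdict. As we shall see in Section~\ref{sec:ltl}, the former can take exponentially many bits to record when the latter take one.

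Can a monitoring algorithm avoid paying for information that no verdict depends on? Let $n$ be the length of the formula and $M$ the number of states of its minimal monitor. We call an algorithm \emph{frugal} if it works in space polynomial in $n+\log M$, counting all preprocessing and all tables. Such an algorithm may have no room for the remaining property, and no room for the transition table of the minimal monitor either.

We show that the answer depends on how the property decomposes into safety properties. Define its \emph{width} as the least $k$ such that it is a Boolean combination of $k$ safety properties. After some linear algebra in Section~\ref{sec:lin}, we prove our main theorem in Section~\ref{sec:main}: the minimal monitor of a formula of width $k$ can be run in space polynomial in $n+k+\log M$. The algorithm receives only the formula. The safety components appear only in the analysis, and need not have short descriptions.

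In Section~\ref{sec:limits} we turn to properties of large or infinite width. This settles the question for each class of the safety-progress hierarchy~\cite{CMP93}, in one case by an equivalence with a standard open problem:
\begin{center}
\begin{tabular}{lll}
Formulae & Frugal algorithm & \\ \hline
Boolean combinations of safety formulae & exists & Theorem~\ref{thm:main}\\
all that define obligation properties & exists iff $\PSPACE=\EXPTIME$ & Theorem~\ref{thm:obl}\\
all that define persistence properties & does not exist & Theorem~\ref{thm:pers}\\
all that define recurrence properties & does not exist & Theorem~\ref{thm:pers}\\
all that define monitorable properties & does not exist & Theorem~\ref{thm:pers}
\end{tabular}
\end{center}
Section~\ref{sec:disc} compares these results with earlier constructions and identifies the techniques that we have borrowed.

\section{Linear-time Temporal Logic and its Monitors}
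\label{sec:ltl}

Formulae are built from $\top$ and atomic propositions with $\neg$, $\land$, $\Next$ and $\Until$, and have their conventional semantics on infinite traces. Other connectives are abbreviations. Fix a formula $\varphi$ of length $n$. Let $\Sigma$ be the set of \emph{states}, i.e.\ the sets of atomic propositions of $\varphi$, and let $L\subseteq\Sigma^\omega$ be the property that $\varphi$ defines. We use $t,u,v,y$ for finite traces and $z$ for infinite ones. The first $m$ states of $z$ form $z_{<m}$, and the rest form $z_{|m}$. The \emph{residual} of a property $P$ after $t$ is $t^{-1}P\triangleq\{z\mid tz\in P\}$. Logarithms have base two, and $\ind{\cdots}$ is $1$ if the enclosed condition holds and $0$ otherwise.

A finite trace $t$ is a \emph{bad prefix} of $P$ if $t^{-1}P=\emptyset$. We call $P$ a \emph{safety} property if every trace outside it has a bad prefix, that is, if $P$ is closed in the usual topology on $\Sigma^\omega$. A \emph{safety formula} is any formula that defines a safety property. The \emph{width} of $\varphi$ is the least number of safety properties of which $L$ is a Boolean combination, and $L$ is an \emph{obligation} property if the width is finite. \emph{Persistence} properties are countable unions of closed sets, and \emph{recurrence} properties are their complements.

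\subsection{Monitors}

The \ltlthree \emph{verdict} on $t$ is
\[
[t\models_3\varphi]\;\triangleq\;
\begin{cases}
\true & \text{if } t^{-1}L=\Sigma^\omega\\
\false & \text{if } t^{-1}L=\emptyset\\
\unknown & \text{otherwise.}
\end{cases}
\]
We call $t$ \emph{viable} if its verdict is not $\false$. The property is \emph{monitorable} if every finite trace has a finite extension with verdict $\true$ or $\false$. Write $t\approx u$ if $tv$ and $uv$ have the same verdict for every $v$. The classes of $\approx$ are the states of the \emph{minimal monitor}, and $M$ denotes their number.

A \emph{generic monitor} is a deterministic Turing machine that receives $\varphi$ on a read-only tape and then receives a trace, one state at a time. It cannot reread earlier states. It is \emph{correct} for $\varphi$ if it outputs the verdict of each prefix before requesting the next state. Its space is the amount of work tape that it uses, in the worst case over all traces. It is \emph{frugal} on a class of formulae if it is correct for all of them, and its space on them is bounded by one polynomial in $n+\log M$. A correct monitor must reach at least $M$ different configurations. Thus a frugal monitor is optimal for each individual formula, up to a polynomial in the optimum and the length of the formula.

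\subsection{Residuals and Verdicts}

After reading $t$, formula progression holds a formula that defines $t^{-1}L$. This remains so under any simplifier that preserves equivalence. Similarly, the set of states that a B\"uchi automaton for $L$ can reach on $t$ determines $t^{-1}L$. A variation on a familiar example~\cite{KV01} shows that no method of this kind is frugal.

\begin{thm}[Residuals can be wasteful]\label{thm:gap}
For each $m\geq1$ there is a Boolean combination of two safety formulae, of length $O(m)$, with $M=2$ and with at least $2^{2^m}$ residuals. Any monitor whose memory determines the residual needs $\Omega(2^m)$ bits for this formula.
\end{thm}
\begin{proof}
Regard the propositions $a_1,\dots,a_m$ of a state as an $m$-bit value. The formula
\[
\chi\;\triangleq\;\Eventually c\;\land\;\Bigl(\neg c\Until\Bigl(\neg c\land\bigwedge_{i\le m}\bigl(a_i\leftrightarrow(\neg c\Until(c\land a_i))\bigr)\Bigr)\Bigr)
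\]
says that there is a first state satisfying $c$, and that it repeats an earlier value. Take $\varphi\triangleq(\chi\lor\Eventually\at{fault})\rightarrow\Eventually\at{alarm}$. Both sides of the implication define complements of safety properties. The verdict is $\true$ once $\at{alarm}$ has occurred and $\unknown$ before, so $M=2$. For a set $X$ of values, let $t_X$ list its members with all other propositions false. Extend $t_X$ by a state containing only $c$ and the value $w$, followed by empty states. The result satisfies $\varphi$ iff $w\notin X$. Hence the residuals after the traces $t_X$ are pairwise distinct.
\end{proof}

\subsection{Types and Rounds}

The \emph{type} of an infinite trace $z$ is the set $\type(z)$ of subformulae of $\varphi$ that it satisfies. Let $\Theta$ be the set of all types and $N\triangleq|\Theta|\le2^n$. Membership in $\Theta$ is a satisfiability question, so it is decidable in space polynomial in $n$~\cite{SC85}. By the expansion laws of LTL, $\type(\sigma z)$ can be computed from the state $\sigma$ and $\type(z)$. Finite traces therefore act on types from the left, with $t\cdot\type(z)=\type(tz)$. Put
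\[
x_\tau(t)\triangleq\ind{\varphi\in t\cdot\tau},\qquad b(t)\triangleq\ind{t\text{ is viable}}.
\]
Then $b(t)=1$ iff $x_\tau(t)=1$ for some $\tau\in\Theta$.

For $u=\sigma_0\cdots\sigma_{m-1}$, the \emph{run} of $(u,\tau)$ consists of the types $\tau_i=\sigma_i\cdots\sigma_{m-1}\cdot\tau$ for $0\le i\le m$. A \emph{round} of this run is an interval $[i,i')$, with $0\le i<i'\le m$, that contains for each subformula $\psi\Until\psi'$ a position $l$ with $\psi\Until\psi'\notin\tau_l$ or $\psi'\in\tau_l$. We say that $(u,\tau)$ \emph{has $K$ rounds} if its run contains $K$ disjoint rounds. We use three standard facts.
\begin{itemize}
\item[(T1)] For all $z$ and $K$, the pair $(z_{<m},\type(z_{|m}))$ has $K$ rounds for all sufficiently large $m$.
\item[(T2)] If $v\cdot\tau=\tau$ and $(v,\tau)$ has a round, then $\type(v^\omega)=\tau$.
\item[(T3)] For all $v$ and $\tau$, we have $v^{m+1}\cdot\tau=v^m\cdot\tau$ for all sufficiently large $m$.
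\end{itemize}
The first two express the correctness of the LTL tableau~\cite{VW94}: a labelling of an infinite trace is the true one iff it obeys the expansion laws and postpones no until formula forever. The third is the aperiodicity of LTL~\cite{DG08}.

\section{Linear Presentations}
\label{sec:lin}

Our algorithm works with objects that are too large to store. We use the standard method of recomputation. A \emph{transducer} has a read-only input and a write-only output, neither of which counts towards its space. If each of $r$ transducers works in space $S$, on inputs and outputs of length $2^{O(S)}$, then their composition works in space $O(rS)$: whenever a symbol of an intermediate result is needed, it is computed afresh.

Let $\Gamma$ be a finite alphabet and $\GF$ the field with two elements. The \emph{shift} of $f:\Gamma^*\to\GF$ by a word $\eta$ is the function $\gamma\mapsto f(\gamma\eta)$. We write $\Sh(f_1,\dots,f_r)$ for the linear span of all shifts of $f_1,\dots,f_r$. For a space $I$ of functions, $I^{[D]}$ is the span of all pointwise products of at least one and at most $D$ members of $I$. If $I$ is closed under shifts, so is $I^{[D]}$.

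We begin with a folklore bound on interpolation.

\begin{thm}[Interpolation]\label{thm:interp}
Let $Y$ be a finite non-empty set of vectors over $\GF$, with an arbitrary common set of coordinates. Every function $h:Y\to\GF$ is given by a polynomial of degree at most $\log|Y|$ in the coordinates.
\end{thm}
\begin{proof}
By induction on $|Y|$, the case $|Y|=1$ being clear. Otherwise some coordinate splits $Y$ into non-empty parts $Y_0$ and $Y_1$ with $|Y_1|\le|Y|/2$. Let $\lambda$ be a polynomial of degree one that is $0$ on $Y_0$ and $1$ on $Y_1$. Choose $p_0$ agreeing with $h$ on $Y_0$, and $p_1$ agreeing with $h-p_0$ on $Y_1$. Then $p_0+\lambda p_1$ is as required.
\end{proof}

\noindent We mostly use this in the following form. Suppose that the functions $g_i$ belong to $I$, and that the vector $(g_i(\gamma))_i$ takes at most $M$ non-zero values. Suppose also that $h(\gamma)$ is determined by this vector, and is $0$ when the vector is zero. Then $h\in I^{[\ell]}$, where $\ell\triangleq\lfloor\log(M+1)\rfloor$. Indeed, including the zero vector in $Y$, with value $0$, makes the constant term vanish.

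A \emph{presentation} of dimension $d$ consists of a row vector $\alpha\in\GF^d$ and a $d\times d$ matrix $A_a$ for each $a\in\Gamma$. For a word $\gamma$, let $A_\gamma$ be the product of the matrices of its letters. Each column vector $\beta$ \emph{represents} the function $\gamma\mapsto\alpha A_\gamma\beta$. These functions form the \emph{presented space}, which is closed under shifts. The direct sum of two presentations presents the sum of their spaces, and the Kronecker product presents the span of the pointwise products. In particular, a presentation of $I$ of dimension $d$ gives one of $I^{[D]}$ of dimension $d+d^2+\dots+d^D$.

A \emph{spanning list} is a list $B$ of words whose matrices span the same space as all the matrices $A_\gamma$. A function in the presented space is zero iff it is zero on $B$.

\begin{thm}[Computing with presentations]\label{thm:lin}
Each of the following can be computed in space polylogarithmic in the length of the input:
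\begin{enumerate}
\item a spanning list for a given presentation, of total length polynomial in its dimension;
\item given a presentation and vectors representing $f_1,\dots,f_r$, a presentation of exactly the space $\Sh(f_1,\dots,f_r)$, whose dimension equals the dimension of that space, with vectors representing the $f_i$.
\end{enumerate}
\end{thm}
\begin{proof}
Ranks and iterated products of matrices over $\GF$ are computable in space $O(\log^2)$~\cite{Mul87,Bor77}. We can thus select a basis from a list of vectors, by keeping each vector that is outside the span of its predecessors. We can also solve linear systems. Select a basis from the columns and test whether the right-hand side lies in its span. If so, a basis vector has coefficient $1$ iff the right-hand side is outside the span of the other basis vectors.

For (1), let $U_i$ be the span of the $A_\gamma$ with $|\gamma|\le i$. If $U_i=U_{i+1}$, the sequence is constant from $i$ onwards, so $U_{d^2}$ contains every $A_\gamma$. If a list of words of length at most $i$ gives a basis of $U_i$, then their pairwise concatenations span $U_{2i}$, and we select from them a basis of at most $d^2$ words. Starting from the empty word and the letters, we compose $O(\log d)$ such stages.

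For (2), take a spanning list $B$. The shifts of the $f_i$ by the words in $B$ span $\Sh(f_1,\dots,f_r)$, and linear relations between functions can be tested on $B$. Select a basis $g_1,\dots,g_{d'}$ from these shifts. The new row vector is $(g_1(\varepsilon),\dots,g_{d'}(\varepsilon))$. Column $i$ of the new matrix for $a$ holds the coordinates of the shift of $g_i$ by $a$. The vector reached on $\gamma$ is then $(g_1(\gamma),\dots,g_{d'}(\gamma))$, and each $f_i$ is represented by its coordinates in this basis.
\end{proof}

\section{Monitoring Properties of Small Width}
\label{sec:main}

We aim to compute a presentation of $\Sh(b)$. This space has dimension at most $M$, since its members are constant on the classes of $\approx$. The difficulty is to find it. The functions $x_\tau$ have a presentation of dimension $N$, because $x_\tau(t\sigma)=x_{\sigma\cdot\tau}(t)$. But $b$ is the disjunction of all $N$ of them, and expanding that disjunction gives a presentation of doubly exponential dimension. Nor can we interpolate directly, since the vector $(x_\tau(t))_\tau$ takes one value for each residual.

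We shall instead compute $b$ first on traces that come with evidence of many alternations between satisfying and violating $\varphi$, and then remove the evidence, two alternations at a time.

\subsection{Certificates}

Extend $\Sigma$ to an alphabet $\Gamma$ by adding a \emph{marker} $\mk\tau$ for each $\tau\in\Theta$. For $\gamma\in\Gamma^*$, let $\bar\gamma$ be the trace obtained by erasing the markers. Extend $b$ and $x_\tau$ to $\Gamma^*$ by applying them to $\bar\gamma$.

Fix a positive integer $K$. A \emph{$j$-certificate} is a word
\[
u_1\mk{\tau_1}\,u_2\mk{\tau_2}\cdots u_j\mk{\tau_j}\,v\qquad(u_1,\dots,u_j,v\in\Sigma^*)
\]
such that, for each $1\le i\le j$:
\begin{itemize}
\item $(u_i,\tau_i)$ has $K$ rounds, and
\item $\varphi\in u_1\cdots u_i\cdot\tau_i$ iff $i$ is odd.
\end{itemize}
Informally, the trace looks for a long time as if it will satisfy $\varphi$, then for a long time as if it will violate $\varphi$, and so on. Define
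\[
e_j(\gamma)\triangleq\ind{\gamma\text{ is a $j$-certificate}},\qquad f_j\triangleq e_j\,b.
\]
The $0$-certificates are the words without markers, so $f_0$ agrees with $b$ on $\Sigma^*$.

An infinite trace $z$ can be used to extend certificates. Put $z[m]\triangleq z_{<m}\mk{\type(z_{|m})}$. By (T1), once $m$ is sufficiently large we have, for all $\gamma$ and $j$,
\begin{equation}\label{eq:extend}
e_{j+1}(\gamma\,z[m])=
\begin{cases}
e_j(\gamma)\,\ind{\bar\gamma z\in L}&\text{if $j$ is even}\\
e_j(\gamma)\,\ind{\bar\gamma z\notin L}&\text{if $j$ is odd.}
\end{cases}
\end{equation}

\begin{thm}[Width bounds alternation]\label{thm:top}
If $\varphi$ has finite width $k$ and $K\ge N^{k+2}$, then $e_j=0$ for all $j\ge k+2$.
\end{thm}
\begin{proof}
Otherwise there is a certificate $u_1\mk{\tau_1}\cdots u_{k+2}\mk{\tau_{k+2}}$. Let $\rho_i$ be the run of $(u_1\cdots u_i,\tau_i)$. The segment $u_i$ carries the runs $\rho_i,\dots,\rho_{k+2}$, and contains $K$ disjoint rounds of $\rho_i$. Consider the start of the first round and the ends of all $K$ rounds. As $K+1>N^{k+2}$, two of these positions carry the same tuple of types. Hence $u_i=p_iq_ir_i$, where $q_i$ contains a round of $\rho_i$, and each of $\rho_i,\dots,\rho_{k+2}$ has the same type at both ends of $q_i$.

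By (T2), for any exponents $m_1,\dots,m_{i-1}$, the trace
\[
z_i\triangleq p_1q_1^{m_1}r_1\cdots p_{i-1}q_{i-1}^{m_{i-1}}r_{i-1}\;p_iq_i^\omega
\]
has type $u_1\cdots u_i\cdot\tau_i$. So $z_i\in L$ iff $i$ is odd.

Let $L$ be a Boolean combination of the safety properties $S_1,\dots,S_k$, and let $V_i\triangleq\{l\mid z_i\notin S_l\}$. Choose the exponents in order, taking $m_i$ so large that the prefix of $z_i$ ending in $q_i^{m_i}$ is a bad prefix of every $S_l$ with $l\in V_i$. This is also a prefix of $z_{i+1}$, so $V_i\subseteq V_{i+1}$. The inclusion is strict, because $V_i$ determines whether $z_i\in L$. We obtain $k+1$ successive strict inclusions between subsets of $\{1,\dots,k\}$, which is impossible.
\end{proof}

The function $e_j$ has a small presentation. Consider a nondeterministic automaton that guesses the first types of the runs $\rho_1,\dots,\rho_j$, subject to the condition on $\varphi$. On reading $\sigma\in\Sigma$, it replaces the type $\tau$ of each unfinished run by some $\tau'$ with $\sigma\cdot\tau'=\tau$. It counts, up to $K$, the rounds of the first unfinished run since the last marker, ending each round as early as possible. On reading $\mk\tau$, it checks that this run is at $\tau$ and that the count is $K$, and declares the run finished. It accepts when all $j$ runs are finished, and permits no further markers.

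This automaton has at most $(j+1)N^j2^n(K+1)$ states. A run is determined by its last type, so the automaton has exactly one accepting path on a $j$-certificate and none on any other word. Its transition matrices, read over $\GF$, therefore give a presentation in which $e_j$ is represented.

\subsection{Removing Two Alternations}

The next theorem is the central step. Its degree bound depends only on $M$, however many residuals there are.

\begin{thm}[Descent]\label{thm:descent}
Let $\varphi$ have finite width, let $j$ be even, and let $\ell=\lfloor\log(M+1)\rfloor$. Let $I$ be a space of functions that is closed under shifts and contains $f_{j+2}$ and all the products $e_{j+1}x_\tau$. Then $f_j\in I^{[\ell^2]}$.
\end{thm}
\begin{proof}
Let $Z$ be the topological closure of $L$. It consists of the infinite traces whose finite prefixes are all viable. Call $Z_t\triangleq t^{-1}Z$ the \emph{outlook} of $t$. It is the closure of $t^{-1}L$, so it is non-empty iff $t$ is viable. It depends only on the $\approx$-class of $t$, so there are at most $M$ outlooks. We proceed in four steps.

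\medskip\noindent\textbf{Step 1.} \emph{For each infinite trace $z$, the function $\gamma\mapsto e_{j+1}(\gamma)\,\ind{z\in Z_{\bar\gamma}}$ lies in $I$.}

Choose $m$ so large that (\ref{eq:extend}) holds, and that $z_{<m}$ is a bad prefix of every outlook that does not contain $z$. This is possible because the outlooks are closed and finite in number. Then $b(\gamma\,z[m])=\ind{z\in Z_{\bar\gamma}}$ for every $\gamma$. Since $j+1$ is odd and $L\subseteq Z$,
\begin{align*}
f_{j+2}(\gamma\,z[m])&=e_{j+1}(\gamma)\,\ind{\bar\gamma z\notin L}\,\ind{z\in Z_{\bar\gamma}},\\
e_{j+1}(\gamma)\,x_{\type(z)}(\gamma)&=e_{j+1}(\gamma)\,\ind{\bar\gamma z\in L}\,\ind{z\in Z_{\bar\gamma}}.
\end{align*}
Both left-hand sides lie in $I$ as functions of $\gamma$. Their sum is the required function.

\medskip\noindent\textbf{Step 2.} \emph{For each non-empty outlook $C$, the function $h_C(\gamma)\triangleq e_{j+1}(\gamma)\,\ind{Z_{\bar\gamma}=C}$ lies in $I^{[\ell]}$.}

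Collect the functions of Step~1 into a vector indexed by $z$. Its value on $\gamma$ is zero or the characteristic vector of a non-empty outlook. Moreover, $h_C(\gamma)=1$ exactly when it is the characteristic vector of $C$. The claim follows by interpolation.

\medskip\noindent\textbf{Step 3.} \emph{For each non-empty outlook $C$ there is a finite trace $y$, with $y^{-1}C\neq\emptyset$, such that $g_C(\gamma)\triangleq e_j(\gamma)\,\ind{Z_{\bar\gamma y}=y^{-1}C}$ lies in $I^{[\ell]}$.}

For a finite trace $v$, let $\mathcal B(v)$ be the set of outlooks $C'$ with $v^{-1}C'=v^{-1}C$. This set can only grow when $v$ is extended. Among the $v$ with $v^{-1}C\ne\emptyset$, choose one for which it is largest.

Whenever $Z_t\in\mathcal B(v)$, the residual $(tv)^{-1}L$ is a dense subset of the non-empty closed set $v^{-1}C$. It is a Boolean combination of closed sets, and hence a countable intersection of open sets. There are only countably many $t$, so by the Baire category theorem these residuals have a common member $z\in v^{-1}C$. That is,
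\begin{equation}\label{eq:generic}
Z_t\in\mathcal B(v)\quad\text{implies}\quad tvz\in L.
\end{equation}
Choose $m\ge|v|$ so large that (\ref{eq:extend}) holds for the infinite trace $vz$, and put $y\triangleq(vz)_{<m}$. As $vz\in C$, the outlook $y^{-1}C$ is non-empty. By the choice of $v$, we have $\mathcal B(y)=\mathcal B(v)$. Since $j$ is even,
\[
h_{y^{-1}C}\bigl(\gamma\,(vz)[m]\bigr)=e_j(\gamma)\,\ind{\bar\gamma vz\in L}\,\ind{Z_{\bar\gamma y}=y^{-1}C}.
\]
If the last factor is $1$, then $Z_{\bar\gamma}\in\mathcal B(y)=\mathcal B(v)$, and the middle factor is $1$ by (\ref{eq:generic}). So the right-hand side equals $g_C(\gamma)$. Thus $g_C$ is a shift of a function from Step~2.

\medskip\noindent\textbf{Step 4.} \emph{The function $f_j$ lies in $I^{[\ell^2]}$.}

Collect the functions $g_C$ into a vector indexed by the non-empty outlooks. If $e_j(\gamma)=0$ or $Z_{\bar\gamma}=\emptyset$, this vector is zero. Otherwise it is determined by $Z_{\bar\gamma}$, and its coordinate for $C=Z_{\bar\gamma}$ is $1$. Hence it takes at most $M$ non-zero values, and it is non-zero iff $f_j(\gamma)=1$. Interpolation gives $f_j\in(I^{[\ell]})^{[\ell]}\subseteq I^{[\ell^2]}$.
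\end{proof}

\subsection{Running the Minimal Monitor}

The proof of Theorem~\ref{thm:descent} makes choices that we do not know how to make efficiently. The algorithm does not have to make them, because it can find $f_j$ by solving a linear system.

\begin{thm}[Main theorem]\label{thm:main}
There is a transducer that, given any LTL formula, outputs the table of its minimal \ltlthree monitor. On formulae of finite width $k$ it works in space polynomial in $n+k+\log M$. Consequently there is a generic monitor that is correct for all formulae, obeys this space bound on formulae of width $k$, and retains only $\lceil\log M\rceil$ bits on its work tape between observations. It is frugal on Boolean combinations of safety formulae.
\end{thm}
\begin{proof}
We first compute a presentation for $b$. For $s=1,2,\dots$ we make the following \emph{attempt}, reusing space, until an attempt succeeds.

\medskip\noindent\textbf{Attempt $s$.} Set $K\triangleq N^{s+2}$ and $\hat f_{2s+2}\triangleq0$. For $j=2s,2s-2,\dots,0$, perform this \emph{stage}:
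\begin{enumerate}
\item Compute a presentation of $I_j\triangleq\Sh\bigl(\hat f_{j+2},\,(e_jx_\tau)_{\tau\in\Theta},\,(e_{j+1}x_\tau)_{\tau\in\Theta}\bigr)$, and from it one of $I_j^{[s^2]}$.
\item Find $\hat f_j\in I_j^{[s^2]}$ such that
\begin{equation}\label{eq:system}
x_\tau\,(\hat f_j-e_j)=0\qquad\text{for all }\tau\in\Theta.
\end{equation}
If there is none, the attempt fails.
\item Pass on a presentation of $\Sh(\hat f_j)$ of least dimension, with a vector representing $\hat f_j$.
\end{enumerate}
Items 1 and 3 use Theorem~\ref{thm:lin}(2). For item 2, all possible left-hand sides of (\ref{eq:system}) lie in one space, which we present by a direct sum and a Kronecker product. It suffices to impose (\ref{eq:system}) on a spanning list for that presentation. This is a linear system in a vector representing $\hat f_j$.

\medskip\noindent\textbf{Soundness.} Every stage that succeeds produces $\hat f_j=f_j$. Indeed, $\hat f_{j+2}$ is $0$ or, inductively, $f_{j+2}$. So the generators of $I_j$ vanish wherever $b$ does. Extensions of non-viable traces are non-viable, so the same holds for their shifts, and hence for every member of $I_j^{[s^2]}$. Thus $\hat f_j(\gamma)=0$ when $b(\gamma)=0$. When $b(\gamma)=1$, some $x_\tau(\gamma)$ is $1$, and (\ref{eq:system}) gives $\hat f_j(\gamma)=e_j(\gamma)$.

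\medskip\noindent\textbf{Termination.} The function $f_j$ satisfies (\ref{eq:system}), so a stage succeeds whenever $f_j\in I_j^{[s^2]}$. This is always so for $s\ge N$, as $f_j$ is the disjunction of the $N$ functions $e_jx_\tau$. Suppose now that $\varphi$ has finite width $k$, and let $s\ge\max(k,\ell)$. Then $f_{2s+2}=0=\hat f_{2s+2}$ by Theorem~\ref{thm:top}, and every stage succeeds by Theorem~\ref{thm:descent}. In this case, therefore, no attempt has $s>\max(k,\ell)$.

\medskip\noindent\textbf{Space.} In attempt $s$, the presentations for the $e_j$ have dimension $2^{O(ns)}$, and their entries are computable in space polynomial in $n+s$. Every shift of $f_j$ is a product of a shift of $e_j$ and a shift of $b$, so
\[
\dim\Sh(f_j)\le2^{O(ns)}M.
\]
By soundness, this bounds the dimension passed on by every stage, even in an attempt that later fails. Dimensions therefore do not accumulate from one stage to the next. Within a stage they are at most $(2^{O(ns)}M)^{O(s^2)}$, and $|\Gamma|\le2^{n+1}$. By Theorem~\ref{thm:lin}, each stage is a transducer with space polynomial in $n+s+\log M$. So is the composition of the $s+1$ stages.

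\medskip\noindent\textbf{The table.} Apply the same procedure to $\neg\varphi$, which has the same width and the same $M$, to obtain its viability function $b'$. The verdict is $\false$ if $b=0$, is $\true$ if $b'=0$, and is $\unknown$ otherwise. Discard the markers, and compute a presentation $(\alpha,(A_\sigma)_{\sigma\in\Sigma})$ of $G\triangleq\Sh(b,b')$ of dimension at most $M$. We have $\alpha A_t=\alpha A_u$ iff $t\approx u$, so the reachable vectors are the states of the minimal monitor.

To list them, compute for $r=1,2,\dots$ a spanning list $B_r$ for a presentation of $\Sh(1)+G^{[r]}$. Stop when the set $\{\alpha A_t\mid t\in B_r\}$ contains $\alpha$ and is closed under every $A_\sigma$. It is then the set of all reachable vectors. If $r\ge\log M$, the characteristic function of each class of $\approx$ lies in $\Sh(1)+G^{[r]}$, by Theorem~\ref{thm:interp}. It is not the zero function, so it is non-zero on some word of $B_r$. Thus $B_r$ meets every class, and we stop at the latest at the first such $r$. The dimensions involved are $(M+1)^{O(r)}$. Number the distinct vectors in order of appearance, and output the initial state, the transitions and the verdicts. All of this takes space polynomial in $n+\log M$, apart from the recomputation of the presentation of $G$.

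\medskip\noindent The generic monitor stores the number of the current state. Whenever it needs an entry of the table, it reruns the transducer and discards the rest of the output. Finally, a Boolean combination of safety formulae has $k\le n$.
\end{proof}

\section{Limits of Frugal Monitoring}
\label{sec:limits}

A formula can define an obligation property without being written as a Boolean combination of safety formulae, and then we have no bound on its width that is polynomial in $n$. We first show that the minimal monitor can still be found in time polynomial in $2^n$ and $M$. We then show that doing so frugally would collapse exponential time to polynomial space.

\subsection{Obligation Properties of Arbitrary Width}

We use Angluin's algorithm~\cite{Ang87}. It finds the minimal deterministic automaton of a regular language by means of \emph{membership queries} and \emph{equivalence queries}. An equivalence query proposes an automaton, no larger than the target, and receives either confirmation or a word on which the automaton errs. The running time is polynomial in the sizes of the alphabet and the target, and in the length of the longest such word.

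\begin{thm}[Output-sensitive synthesis]\label{thm:time}
There is an algorithm that, given a formula that defines an obligation property, computes its minimal monitor in time $(2^nM)^{O(1)}$.
\end{thm}
\begin{proof}
It suffices to learn the language of viable traces, whose minimal automaton has at most $M$ states. We then do the same for $\neg\varphi$ and minimise the product. Membership queries are answered by computing the $x_\tau$. We show how to answer an equivalence query $H$ in time polynomial in $2^n$ and $|H|$.

The viable traces are accepted by a nondeterministic automaton on $\Theta$. Its initial states are the types containing $\varphi$, it has a $\sigma$-transition from $\sigma\cdot\tau$ to $\tau$, and all its states accept. A search in the product with $H$ finds a viable trace rejected by $H$, if there is one. Assume that there is none.

If $H$ rejects some $t$ but accepts an extension $tv$, then $tv$ is not viable. If $H$ accepts $t$ but no $t\sigma$, then $t$ is not viable. Graph search finds a counterexample of either kind, so assume that neither occurs. Restrict $H$ to its reachable accepting states. It now accepts exactly the traces that it can read, and each state has a successor. If no state remains, $H$ is correct. Otherwise choose one state in each bottom strongly connected component. Let $q$ be a chosen state, and call a trace that leads from $q$ to $q$ a \emph{loop}.

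Start with a shortest non-empty loop $y$. While some loop $v$ maps two distinct members of $y\cdot\Theta$ to the same type, replace $y$ by $vy$. Such a $v$ is found by search in the product of $H$ with two copies of $\Theta$, and has length at most $|H|N^2$. There are fewer than $N$ replacements. Afterwards every loop is injective on $y\cdot\Theta$. Hence $yv$ permutes $y\cdot\Theta$ for each loop $v$, and by (T3) this permutation is the identity. Thus
\begin{equation}\label{eq:absorb}
yvy\cdot\tau=y\cdot\tau\qquad\text{for all loops $v$ and all $\tau\in\Theta$.}
\end{equation}

We claim that if $t$ leads to $q$ and $ty$ is viable, then $ty^\omega\in L$. Let $L$ be a Boolean combination of the safety properties $S_1,\dots,S_k$. Among the traces $tyvy$, with $v$ a loop, choose a trace $t'$ that is a bad prefix of as many $S_l$ as possible. Let $z$ be any infinite trace that $H$ can read from $q$. Every prefix of $z$ can be extended to a loop, so every prefix of $t'z$ can be extended to a trace of the form $tyvy$. By the choice of $t'$, the trace $t'z$ violates just those $S_l$ of which $t'$ is a bad prefix. Hence the truth of $t'z\in L$ is the same for all such $z$. By (\ref{eq:absorb}), so is the truth of $tyz\in L$. As $ty$ is viable, $tyz\in L$ for some $z$, and $H$ can read this $z$ from $q$ because it accepts all viable traces. It can also read $y^\omega$, which proves the claim.

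For each chosen $q$, compute $\type(y^\omega)$ by evaluating the subformulae on this periodic trace. Search the product of $H$ with $\Theta$ for a trace $t$ that leads to $q$ and satisfies $\varphi\notin t\cdot\type(y^\omega)$. If there is one, then $H$ accepts $ty$, which by the claim is not viable. If all searches fail, then $H$ is correct. For if it accepted a non-viable trace, that trace could be extended to some $t$ leading to a chosen state, and $ty^\omega$ would lie outside $L$.
\end{proof}

\subsection{Tables and Pointers}

Both of our lower bounds use the following encoding. Fix a deterministic one-tape Turing machine that accepts by writing a special symbol $\at{acc}$. Let $w$ be an input, and let $Q=2^m\ge4$ be such that the machine stays within $Q-2$ cells on $w$. Write out its successive configurations, each of length $Q-2$ and each preceded by $\#$, repeating a halting configuration forever. This gives a sequence $c_0c_1\cdots$ over a fixed alphabet $\Delta$ with
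\[
c_{i+Q}=\delta(c_i,c_{i+1},c_{i+2})\qquad\text{for all }i\ge0,
\]
where $\delta$ depends only on the machine. The input is accepted iff $\at{acc}$ occurs in the sequence.

Let $\mu$ be $m$ or $2m$. We use one proposition for each symbol of $\Delta$, a proposition $\at{end}$, and propositions $a_1,\dots,a_\mu$. The last of these give each state a \emph{number} below $2^\mu$, with $a_1$ least significant. A \emph{table} is a finite trace of length greater than $Q$ such that:
\begin{itemize}
\item the state at position $i$ has number $i\bmod2^\mu$ and carries exactly one symbol $c'_i\in\Delta$;
\item $c'_i=c_i$ for $i<Q$, and the last symbol is $\at{acc}$;
\item $\at{end}$ holds in the last state and in no other, and no further propositions hold;
\item if $\mu=2m$, the length is at most $Q^2$.
\end{itemize}
With the usual formulae for a binary counter, we obtain a formula $\mathit{Tab}$, of length polynomial in $m+|w|$, which says that the trace begins with a table. A table has an \emph{error at $i$} if it includes position $i+Q$ and $c'_{i+Q}\ne\delta(c'_i,c'_{i+1},c'_{i+2})$. The symbols of a table without errors form a prefix of $c_0c_1\cdots$, so such a table can exist only if $w$ is accepted.

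If the numbers along an infinite trace are eventually constant, we call their final value the \emph{pointer} of the trace. Put $\mathit{At}_\nu\triangleq\bigwedge_{i\le\nu}(a_i\leftrightarrow\Eventually\Always a_i)$, and
\begin{align*}
\mathit{Wrong}&\triangleq\bigvee_{d_0,d_1,d_2\in\Delta}\Bigl(d_0\land\Next d_1\land\Next\Next d_2\\[-1ex]
&\hspace{7em}{}\land\Next\bigl((\neg\at{end}\land\neg\mathit{At}_m)\Until(\mathit{At}_m\land\neg\delta(d_0,d_1,d_2))\bigr)\Bigr),\\
\mathit{Err}&\triangleq\neg\at{end}\Until(\neg\at{end}\land\mathit{At}_\mu\land\mathit{Wrong}).
\end{align*}
Suppose that a trace begins with a table and has pointer $p$. Within the table, $\mathit{At}_\nu$ holds at the positions congruent to $p$ modulo $2^\nu$. So $\mathit{Err}$ holds iff the table has an error at some $i\equiv p\pmod{2^\mu}$.

\subsection{Lower Bounds}

In the first construction the pointer is approached from above. An error at one position then hides all later errors from every verdict, which keeps the minimal monitor small.

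\begin{thm}[Obligation properties]\label{thm:obl}
The following are equivalent:
\begin{enumerate}
\item Some generic monitor is frugal on the formulae that define obligation properties.
\item Some generic monitor is correct for these formulae, and uses space polynomial in $n+\log(k+1)+\log M$ on those of width $k$.
\item $\PSPACE=\EXPTIME$.
\end{enumerate}
\end{thm}
\begin{proof}
The implication from (1) to (2) is immediate.

\medskip\noindent$(2)\Rightarrow(3)$. Take a language in \EXPTIME, a machine for it, and $m$ polynomial in $|w|$ such that the machine halts within $Q-3$ steps and $Q-2$ cells. Let $\mu=2m$. A table without errors exists iff $w$ is accepted. Let $\mathit{Down}$ be a formula of polynomial length which says that the number of the next state is at most that of the current state, and put
\[
\varphi_w\triangleq\mathit{Tab}\land\bigl(\neg\at{end}\Until(\at{end}\land\Next\Always\mathit{Down})\bigr)\land\mathit{Err}.
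\]
This formula requires a table, followed by non-increasing numbers whose limit is the position of an error.

We first bound its width. There are finitely many tables, so the set $D$ of traces consisting of a table followed by non-increasing numbers is closed. For $0\le p<Q^2$, let $E_p$ contain the traces that begin with a table with an error at $p$. Let $O_p$ contain those that begin with a table after which some number is at most $p$, and let $O_{-1}=\emptyset$. These sets are open, and $\varphi_w$ defines $D\cap\bigcup_p\bigl(E_p\cap(O_p\setminus O_{p-1})\bigr)$. So $k\le2Q^2+1$.

Next suppose that $w$ is rejected, so that every table has an error. No trace has verdict $\true$, because an unfinished table can be spoilt, and a finished one can be followed by an increase. Every prefix of a table is viable. A table followed by a finite trace $v$ is viable iff the numbers in $v$ are non-increasing and none is below the \emph{least} error position of the table. No other trace is viable. The least error position is $i-Q$, where $i$ is the first position with $c'_i\ne c_i$. Consider a monitor with the sequence $c_0\cdots c_{Q^2-1}$ built into its transitions. Inside the table it needs only the current position and the first deviation, if any. After the table it needs only the least error position and the latest number. Hence $M=O(Q^4)$.

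Thus there is a polynomial $P$ such that the monitor of (2) uses space at most $P(|w|)$ on $\varphi_w$ whenever $w$ is rejected. To decide $w$, guess a table one state at a time and feed it to the monitor. Accept if the monitor exceeds space $P(|w|)$, or if it reports $\false$ at the end of the table. A table has verdict $\false$ iff it has no error. So no guess accepts when $w$ is rejected, and a table without errors leads to acceptance when $w$ is accepted. This procedure uses nondeterministic polynomial space, and by Savitch's theorem the language is in \PSPACE.

\medskip\noindent$(3)\Rightarrow(1)$. Given $\varphi$ and a number $s$ in unary, one can decide in exponential time whether the algorithm of Theorem~\ref{thm:time} halts within $2^s$ steps. The same holds for determining the output symbol at a position given in binary. By (3), both can be done in polynomial space. The monitor finds the least $s$ for which the algorithm halts, which is $O(n+\log M)$, and then reads entries of the transition table on demand.
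\end{proof}

If the pointer may instead change freely before it settles, the minimal monitor needs no information about errors at all.

\begin{thm}[Beyond obligation]\label{thm:pers}
There is an $\epsilon>0$ with the following property. Let a generic monitor be correct for all formulae that define monitorable persistence properties. Then, for infinitely many $n$, it uses more than $2^{n^\epsilon}$ space on some such formula of length at most $n$ with $M=2$. The same holds for monitorable recurrence properties.
\end{thm}
\begin{proof}
By the space hierarchy theorem, some language is decidable in space $2^r$ but not in space $O(2^{r/2})$, where $r=|w|$. Take a machine for it, $m=O(r)$ and $\mu=m$. Again a table without errors exists iff $w$ is accepted. With a new proposition $\at{stop}$, put
\[
\varphi_w\triangleq\Always\neg\at{stop}\;\land\;\bigwedge_{i\le m}(\Eventually\Always a_i\lor\Eventually\Always\neg a_i)\;\land\;(\mathit{Tab}\rightarrow\mathit{Err}).
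\]
Its length is at most $r^c$, for an integer constant $c$ and all large $r$.

The property is monitorable, since a state with $\at{stop}$ gives the verdict $\false$. For each $p$, the traces with pointer $p$ form a countable union of closed sets. On these traces, $\mathit{Tab}\rightarrow\mathit{Err}$ agrees with the union of a closed set and an open set. Countable unions of closed sets include the open sets, and are closed under finite unions and intersections. So $\varphi_w$ defines a persistence property.

A table has verdict $\false$ iff it has no error. If $w$ is rejected, every finite trace without $\at{stop}$ is viable. If it begins with a table, we extend it with a pointer to an error, and otherwise we extend it with empty states. The verdict is then $\unknown$ until $\at{stop}$ occurs and $\false$ afterwards, so $M=2$.

Let $\epsilon=1/(2c)$, and suppose that the conclusion fails. Then the monitor uses space at most $2^{\sqrt r}$ on $\varphi_w$ for all sufficiently long rejected $w$. Guess a table as in the proof of Theorem~\ref{thm:obl}, with this bound in place of $P$. This recognises the language, apart from finitely many inputs, in nondeterministic space $O(2^{\sqrt r})$. By Savitch's theorem it is decidable in space $O(4^{\sqrt r})$, a contradiction. For recurrence properties, use $\neg\varphi_w$ and exchange $\true$ with $\false$.
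\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Monitor Synthesis and Formula Progression}

Bauer et al.~\cite{BLS11} construct the minimal monitor by determinising automata for $\varphi$ and $\neg\varphi$ and minimising their product. Sen et al.~\cite{SRA03} generate monitors from derivatives of the formula, which they compare by coinduction. For syntactic obligation formulae, Duret-Lutz et al.~\cite{DDJ26} construct minimal deterministic weak automata efficiently in practice, and report that obligation properties make up a large share of the specifications in common collections. Winkler et al.~\cite{WKMM26} compare progression with automata for anticipatory monitoring over finite completed traces.

The subset construction, a deterministic automaton for $L$, and a progressed formula all determine the residual. Theorem~\ref{thm:gap} therefore applies to each of them. On the formulae of that theorem they need exponentially many bits to describe a state, whereas the monitor of Theorem~\ref{thm:main} uses polynomial space in total.

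One can also output the minimal deterministic equivalent of a nondeterministic finite automaton in space polynomial in the size of that automaton. Baburin and Cotterell~\cite{BC26} record this observation and credit it to Kiefer. For LTL it gives space $2^{O(n)}$, independently of $M$. We know of no earlier published space bound for \ltlthree monitoring that is polynomial in the formula and the logarithm of its minimal monitor.

\subsection{Origins of the Techniques}

The action of traces on types is the backward determinism of the LTL tableau, studied for B\"uchi automata in general by Carton and Michel~\cite{CM03}. Counting rounds until a loop must appear in a product of runs is the idea behind the fine automata of Kupferman and Lampert~\cite{KL06}. Our certificates iterate it, and the alternating loops in Theorem~\ref{thm:top} are of the kind that Wagner~\cite{Wag79} uses to classify regular properties.

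Presentations are the weighted automata of Sch\"utzenberger~\cite{Sch61}. Theorem~\ref{thm:lin} is in the tradition of parallel algorithms for their equivalence and minimisation~\cite{Tze96,KMO13}, and we do not claim it as new. Merging one pair at a time, as in Theorem~\ref{thm:time}, is the usual way to construct reset words~\cite{Epp90}.

Kupferman and G.~Vardi~\cite{KV18} prove that deciding whether an LTL formula defines a liveness property is complete for exponential space. Theorem~\ref{thm:pers} is the counterpart of that hardness result for monitors. The main new ingredients here are the descent of Theorem~\ref{thm:descent}, the self-checking stages that make it effective, and the hiding of errors in Theorem~\ref{thm:obl}.

\subsection{Decomposition into Monitorable Components}

Amjad et al.~\cite{AGO24} suggest splitting a property into components, monitoring these separately, and combining the answers. Their purpose is to obtain presumptive verdicts. Our results give decomposition a role for definitive verdicts too, although the components should not be monitored separately. In Theorem~\ref{thm:gap}, the component $\chi\lor\Eventually\at{fault}$ alone has a monitor with at least $2^{2^m}$ states, while the whole formula has one with two. Theorem~\ref{thm:main} uses only the existence of a decomposition, to bound the number of stages. Theorem~\ref{thm:obl} shows that its polynomial dependence on the number of components cannot be made polylogarithmic unless $\PSPACE=\EXPTIME$.

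\section{Conclusion}

We have shown that the minimal \ltlthree monitor of a formula of width $k$ can be run in space polynomial in $n+k+\log M$, even when the residual properties take exponentially more space to describe. This gives a frugal monitor for all Boolean combinations of safety formulae. A frugal monitor for all formulae that define obligation properties exists exactly if $\PSPACE=\EXPTIME$, and none exists for persistence, recurrence or monitorable properties.

Our algorithm saves memory by recomputation, and we make no claim that it is fast. Some expense is unavoidable, since the verdict on the empty trace already decides satisfiability. We have not tried to optimise the degree of the polynomial, and the proofs have not been mechanised. It remains open how much of the saving can be kept by a practical form of progression, whose simplifier would be required to preserve future verdicts but not the property itself.

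\end{document}
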